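\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hatc}{\hat{c}}

\title{A Short Proof of the Minimax Regret\\ of Bandit Multiclass Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

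\begin{abstract}
Erez, Cohen, Koren, Mansour and Moran (2024) showed that the minimax regret of bandit multiclass classification with $K$ labels, $N$ hypotheses and $T$ rounds is $\widetilde\Theta(\min\{N+\sqrt T,\sqrt{KT\log N}\})$. We give a short, elementary and self-contained proof. Both terms of the upper bound follow from one coordinatewise inequality, whose proof needs no Bregman divergence, local norm or Taylor expansion. The lower bound follows from a coupling and a union bound, with no information theory. The coupling also removes a factor $\sqrt{\log K}$ lost in the original lower bound.
\end{abstract}

\section{Introduction}

In online multiclass classification, a learner sees examples one at a time and predicts one of $K$ labels for each. Its \emph{regret} after $T$ rounds is the number of its mistakes minus that of the best hypothesis in a given class $\calH$. In the \emph{bandit} version \citep{kakade2008}, the learner is told only whether each prediction was right.

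For a class of size $N$, the EXP4 algorithm of \citet{auer2002} has regret $O(\sqrt{KT\log N})$. This bound makes no use of the fact that each example has just one correct label. \citet{erez2024real} determined how much that fact is worth, by proving that the minimax regret is
\[
  \widetilde\Theta\Bigl(\min\bigl\{N+\sqrt T,\ \sqrt{KT\log N}\bigr\}\Bigr).
\]
Their upper bound rests on a second-order analysis of follow-the-regularized-leader (FTRL), and their lower bound on a relative-entropy computation. We keep their algorithm, modify their hard instances slightly, and replace both analyses by elementary ones.

\subsection{Summary of our contributions}

We prove that for all $K,N\ge2$ and $T\ge1$ the minimax regret $\regret^\star$ satisfies
\begin{equation}\label{eq:main}
  \tfrac1{120}\min\bigl\{N+\sqrt T,\ \sqrt{KT},\ T\bigr\}
  \le\regret^\star\le
  \min\bigl\{N\log T+4\sqrt{T\log N},\ 4\sqrt{KT\log N},\ T\bigr\}.
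\end{equation}
The original statement leaves implicit the condition $N\ge2$ and the cap at $T$. Both are necessary: a learner can follow a single hypothesis with no regret, and regret never exceeds $T$.

\begin{itemize}[leftmargin=*]
\item The upper bound (Section~\ref{sec:upper}) holds for sparse contextual bandits against an adaptive adversary. It includes Theorem~1 of \citet{erez2024real}, for their algorithm with their parameters, and it allows losses of both signs. The EXP4 bound is another special case, so it need not be quoted.
\item The lower bound (Section~\ref{sec:lower}) holds for i.i.d.\ instances and arbitrary randomized learners. It is Theorem~2 of \citet{erez2024real} with an absolute constant in place of their factor $1/\sqrt{\log K}$. Like theirs, it extends to deterministic labels (Appendix~\ref{sec:deterministic}).
\end{itemize}
Citations below are for credit only; no proof depends on them.

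\subsection{Overview of main ideas and techniques}

The algorithm is FTRL with an entropy regularizer and a log-barrier. \citet{erez2024real} first bound its regret by local norms at intermediate points. They then control those points by a second Taylor expansion, on the boundary of an ellipsoid, following \citet{jin2020}. Our observation is that the inequality ultimately needed holds in each coordinate separately. If a hypothesis has weight $p$ and estimated gain $0\le g\le1/p$, then first-order optimality and the bound $\log z\ge1-1/z$ show that its next weight is at most $p(1+\eta g)$, however large $\eta g$ is. Here $\eta$ is the learning rate. This estimate goes directly into the be-the-leader inequality.

In the lower bound, the learner has a safe default label and must search for one hidden example--label pair that does better. Since label probabilities sum to one, hiding a pair also changes the probabilities of other labels, and this leaks information. \citet{erez2024real} handle the leak with the chain rule for relative entropy, two Bernoulli estimates, Pinsker's inequality, an auxiliary counting variable and Cauchy--Schwarz. We create the hidden pair by \emph{overwriting} labels in a stream that has no such pair. The learner can notice an overwrite only by predicting the new label or the erased one. The leak is therefore just the second term in a union bound.

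\subsection{Open problems and future work}

\begin{enumerate}[label=(\roman*)]
\item \textbf{Logarithmic factors.} The two sides of \eqref{eq:main} still differ by factors of $\log T$ and $\sqrt{\log N}$. We do not determine $\regret^\star$ up to a constant.
\item \textbf{Structured classes.} \citet{erez2024real} ask whether $N$ can be replaced by a list version of the star number. Our upper bound pays for every hypothesis, as theirs does, and does not address this question.
\end{enumerate}

\subsection{Additional related work}

\paragraph{Bandit multiclass classification.}
\citet{daniely2013} studied the price of bandit feedback in terms of the Littlestone dimension. \citet{erez2025} extended the sparse regret bound to combinatorial semi-bandits. For the PAC version of the problem, see \citet{erez2024fast,erez2026}.

\paragraph{Log-barrier regularization.}
Adding a log-barrier to the entropy to exploit sparsity is due to \citet{bubeck2018}. They start from the be-the-leader inequality \citep{kalai2005}, as we do. We also take from Step~2 of their Lemma~1 the idea of subtracting consecutive optimality conditions and dropping a term of known sign. They use it within a two-sided comparison of Hessians, which we do not need. The most direct earlier analysis we know is that of \citet{tsuchiya2023}, for bandits without contexts. They bound the Bregman stability term itself, using the entropy for large probabilities and the barrier for small ones. Lemma~\ref{lem:step} plays the same role, without Bregman divergences and without a threshold on the probabilities.

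\paragraph{Lower bounds by coupling.}
The default label, the hidden pair, the shape of the class and the choice of about $\sqrt{T/K}$ examples all come from \citet{erez2024real}. Comparing two runs that agree until a bad event is a standard device \citep[e.g.,][]{bellare2006}. A recent preprint \citep{firstorder} uses a coupling against a null instance, with a similar class, for contextual bandits with two actions. The step that we have not seen elsewhere is the use of overwriting to control the leak in the single-label problem.

\section{Problem setup}

\paragraph{Bandit multiclass classification.}
Let $\calX$ be a set of examples, $\calY$ a finite set of labels, and $\calH$ a class of $N\ge2$ functions from $\calX$ to $\calY$. The learner knows $\calH$ and $T$. In round $t=1,\dots,T$, the environment chooses $(x_t,y_t)\in\calX\times\calY$ and reveals $x_t$. The learner predicts a label $a_t\in\calY$, possibly at random, and observes only $\ind[a_t\ne y_t]$. We write $[n]=\{1,\dots,n\}$, and logarithms are natural.

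\paragraph{Learning objective.}
As in \citet{erez2024real}, regret means the expected (pseudo-)regret
\[
  \regret_T(\calH)=\max_{h\in\calH}\ \sum_{t=1}^T\bigl(\prob[a_t\ne y_t]-\prob[h(x_t)\ne y_t]\bigr).
\]

\paragraph{Types of environment.}
A \emph{stochastic} environment draws the pairs $(x_t,y_t)$ i.i.d. An \emph{adversarial} one may choose each pair as a function of all earlier rounds. The minimax regret $\regret^\star$ is the best guarantee achievable against adversarial environments, for the worst class with $N$ hypotheses and $K$ labels.

\section{Main algorithm and upper bounds}\label{sec:upper}

The reduction and the algorithm in this section are those of \citet{erez2024real}. The new analysis is in Section~\ref{sec:analysis}.

\subsection{Reduction to Sparse Contextual Bandits}

A contextual bandit problem has $K$ actions and policies $\pi_1,\dots,\pi_N$ that map contexts to actions. In round $t$ the adversary chooses a context $x_t$ and a loss vector $\ell_t\in\R^K$. The learner sees $x_t$, plays an action $a_t$ and observes $\ell_t(a_t)$. Its regret is $\max_i\E\sum_t\bigl(\ell_t(a_t)-\ell_t(\pi_i(x_t))\bigr)$. The instance is \emph{$s$-sparse} if $\|\ell_t\|_2^2\le s$ in every round.

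Classification fits this model in two ways. The losses $\ell_t(a)=\ind[a\ne y_t]$ are nonnegative and $K$-sparse. The losses $\ell_t(a)=-\ind[a=y_t]$ are at least $-1$ and $1$-sparse. The two differ by a constant, so they give the same regret.

\subsection{Algorithm for Sparse Contextual Bandits}

Let $\eps=1/(NT)$, and let $\Delta_N^\eps$ be the set of probability vectors in $\R^N$ whose entries are all at least $\eps$. For a learning rate $\eta>0$ and a barrier weight $b\ge0$, define
\[
  R(p)=\frac1\eta\sum_{i=1}^Np_i\log p_i-b\sum_{i=1}^N\log p_i .
\]
This function is strictly convex and symmetric. Hence the iterates of Algorithm~\ref{alg} are well defined, and $p_1$ is uniform.

\begin{algorithm}[ht]
\caption{FTRL with entropy and log-barrier}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Let $p_t=\argmin_{p\in\Delta_N^\eps}F_t(p)$, where $F_t(p)=R(p)+\sum_{\tau<t}\hatc_\tau\cdot p$.
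\STATE Receive $x_t$ and play $a_t\sim q_t$, where $q_t(a)=\sum_i p_{t,i}\,\ind[\pi_i(x_t)=a]$.
\STATE Set $\hatc_{t,i}=\ell_t(a_t)\,\ind[\pi_i(x_t)=a_t]/q_t(a_t)$ for each $i\in[N]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $b\ge0$ and $s>0$. On every $s$-sparse instance whose losses are all at least $-b$, Algorithm~\ref{alg} with $\eta=\sqrt{\log N/(sT)}$ has regret at most
\[
  bN\log T+4\sqrt{sT\log N}.
\]
\end{theorem}

The case $b=16$ gives Theorem~1 of \citet{erez2024real}, whose parameter $\nu$ is $1/b$ and whose proof takes losses in $[-1,0]$. For classification, we use whichever of $(b,s)=(1,1)$ and $(b,s)=(0,K)$ gives the smaller bound.

\begin{corollary}\label{cor:upper}
For every class of $N$ hypotheses with $K$ labels, there is an algorithm whose regret in every adversarial environment is at most
\[
  \min\bigl\{N\log T+4\sqrt{T\log N},\ 4\sqrt{KT\log N}\bigr\}.
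\]
\end{corollary}

\subsection{Regret analysis}\label{sec:analysis}

\begin{lemma}\label{lem:step}
If all losses are at least $-b$, then $\hatc_{t,i}\,(p_{t,i}-p_{t+1,i})\le\eta\,p_{t,i}\,\hatc_{t,i}^{\,2}$ for all $t$ and $i$.
\end{lemma}

Given the lemma, the theorem is the textbook computation.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a policy $\pi_j$ and let $p^\star=(1-\frac1T)e_j+\frac1Tp_1\in\Delta_N^\eps$, where $e_j$ is the $j$th unit vector. Since $p_t$ minimizes $F_t$, we have $F_t(p_t)+\hatc_t\cdot p_{t+1}\le F_{t+1}(p_{t+1})$. Summing over $t$ gives the be-the-leader inequality
\[
  R(p_1)+\sum_{t=1}^T\hatc_t\cdot p_{t+1}\le F_{T+1}(p_{T+1})\le R(p^\star)+\sum_{t=1}^T\hatc_t\cdot p^\star .
\]
As $p^\star_i\ge p_{1,i}/T$, we have $R(p^\star)-R(p_1)\le\frac1\eta\log N+bN\log T$. Adding the inequalities of Lemma~\ref{lem:step} over all $t$ and $i$ therefore yields
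\begin{equation}\label{eq:pathwise}
  \sum_{t=1}^T\hatc_t\cdot(p_t-p^\star)\le bN\log T+\frac{\log N}\eta+\eta\sum_{t=1}^T\sum_{i=1}^Np_{t,i}\,\hatc_{t,i}^{\,2}.
\end{equation}
Let $\E_t$ denote expectation over $a_t$, given the past and $(x_t,\ell_t)$. By the definition of $\hatc_t$,
\[
  \hatc_t\cdot p_t=\ell_t(a_t),\qquad
  \E_t\,\hatc_{t,i}=\ell_t(\pi_i(x_t)),\qquad
  \E_t\sum_ip_{t,i}\,\hatc_{t,i}^{\,2}=\E_t\,\frac{\ell_t(a_t)^2}{q_t(a_t)}\le s .
\]
Two entries of $\ell_t$ differ by at most $\sqrt{2s}$, so $\E_t[\hatc_t\cdot p^\star]\le\ell_t(\pi_j(x_t))+\sqrt{2s}/T$. Taking expectations in \eqref{eq:pathwise} bounds the regret against $\pi_j$ by $bN\log T+2\sqrt{sT\log N}+\sqrt{2s}$. The last term is at most $2\sqrt{sT\log N}$, because $N\ge2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $p=p_t$, $p'=p_{t+1}$ and $c=\hatc_t$. The partial derivatives of $R$ are given by $f(u)=\frac1\eta(1+\log u)-\frac bu$. For $0<u<v$, the bound $\log(v/u)\ge(v-u)/v$ gives
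\begin{equation}\label{eq:scalar}
  f(v)-f(u)\ge\frac{v-u}{v}\Bigl(\frac1\eta+\frac bu\Bigr)>0 .
\end{equation}
Some coordinate rises from $p$ to $p'$ if and only if some coordinate falls, and there is nothing to prove if $p'=p$. So let $i$ be any coordinate with $p'_i>p_i$, and $j$ any coordinate with $p'_j<p_j$. Moving a little mass from $j$ to $i$ is feasible at $p$ and cannot decrease $F_t$. Moving it from $i$ to $j$ is feasible at $p'$ and cannot decrease $F_{t+1}$. When we add the two directional derivatives, the past losses cancel and leave
\begin{equation}\label{eq:exchange}
  \bigl[f(p'_i)-f(p_i)\bigr]+\bigl[f(p_j)-f(p'_j)\bigr]\le c_j-c_i .
\end{equation}
Both brackets are positive, and all nonzero entries of $c$ have the sign of $\ell_t(a_t)$.

If $c\ge0$, only falling coordinates need checking. By \eqref{eq:exchange} and \eqref{eq:scalar}, $c_j\ge(p_j-p'_j)/(\eta p_j)$, which gives the claim.

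If $c\le0$, only rising coordinates need checking. We have $|c_i|\le b/p_i$, because $q_t(a_t)\ge p_i$ whenever $c_i\ne0$. By \eqref{eq:exchange} and \eqref{eq:scalar},
\[
  p'_i\,|c_i|\ge(p'_i-p_i)\Bigl(\frac1\eta+|c_i|\Bigr).
\]
Cancelling $p'_i|c_i|$ leaves $p'_i-p_i\le\eta\,p_i|c_i|$, which again gives the claim.
\end{proof}

\section{Lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For all integers $K,T\ge1$ and $N\ge2$ there is a class of $N$ hypotheses with $K+1$ labels such that every randomized algorithm has, on some stochastic instance, regret at least
\[
  \tfrac1{80}\min\bigl\{N+\sqrt T,\ \sqrt{KT},\ T\bigr\}.
\]
\end{theorem}

Applying this with $K-1\ge K/2$ in place of $K$ gives the left side of \eqref{eq:main}. The right side follows from Corollary~\ref{cor:upper}.

\subsection{Construction of the hard instances}

Let $\calX=[N]$ and $\calY=\{0,1,\dots,K\}$. Let $h_0$ predict the default label $0$ everywhere. For $(x,y)\in[N]\times[K]$, let $h_{x,y}$ predict $y$ on $x$ and $0$ elsewhere. The class $\calH$ consists of $h_0$ and the first $N-1$ of the $h_{x,y}$ in lexicographic order. For $C\in[N]$ and $k\in[K]$ we define the following stochastic instances.

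\begin{itemize}[leftmargin=*]
\item In the \emph{null instance} $\calI_0$, the example $x_t$ is uniform on $[C]$. Independently, the label $y_t$ is $0$ with probability $\frac13$, and is otherwise uniform on $[k]$.
\item For $(x,y)\in[C]\times[k]$, the \emph{planted instance} $\calI_{x,y}$ draws $(x_t,y_t)$ from $\calI_0$ and overwrites the label with $y$ if $x_t=x$ and $y_t\ne0$.
\end{itemize}

\subsection[Proof of the lower bound]{Proof of Theorem~\ref{thm:lower}}

The first lemma below is the heart of the proof. The second is the classical bound for two experts, proved in Appendix~\ref{sec:coin} for completeness.

\begin{lemma}\label{lem:coupling}
Let $k\ge4$, $n=Ck$ and $T\ge Cn$, and suppose that $h_{x,y}\in\calH$ for all $(x,y)\in[C]\times[k]$. Then every algorithm has regret at least $n/24$ on $\calI_0$ or on some $\calI_{x,y}$.
\end{lemma}

\begin{lemma}\label{lem:coin}
Every algorithm has regret at least $\sqrt T/12$ against $\{h_0,h_{1,1}\}$ on some stochastic instance.
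\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $M$ be the minimum in the theorem and let $m=\lfloor\min\{N-1,\sqrt{KT},T\}\rfloor$, so that $M\le m+2\sqrt T$. If $m\le3\sqrt T$, Lemma~\ref{lem:coin} gives regret at least $M/60$.

Otherwise $m\ge4$, $K>9$ and $M\le5m/3$. Take $k=\min\{K,m\}$ and $C=\lfloor m/k\rfloor$. Then $m/2\le n\le m$ and $Cn\le m^2/k\le T$. Since $k=K$ or $C=1$, the set $[C]\times[k]$ consists of the first $n\le N-1$ pairs. Lemma~\ref{lem:coupling} now gives regret at least $m/48\ge M/80$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
Run the algorithm on a stream $(x_t,y_t)$ from $\calI_0$, and let $a_t$ be its predictions. Against $h_0$, each prediction other than $0$ costs at least $\frac13-\frac2{3k}\ge\frac16$ in expectation. We may therefore assume that $\sum_t\prob[a_t\ne0]\le n/4$.

Draw $(x^*,y^*)$ uniformly from $[C]\times[k]$, independently of this run. Call round $t$ a \emph{hit} if
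\[
  x_t=x^*,\qquad a_t\ne0,\qquad\text{and}\qquad a_t\in\{y^*,y_t\}.
\]
The variables $x^*$, $y^*$, $y_t$ and $(x_t,a_t)$ are mutually independent, so
\begin{equation}\label{eq:hits}
  \sum_t\prob[t\text{ is a hit}]\le\frac1C\Bigl(\frac1k+\frac2{3k}\Bigr)\sum_t\prob[a_t\ne0]\le\frac12 .
\end{equation}

Now run the algorithm on $\calI_{x^*,y^*}$, by overwriting the same stream and reusing the same internal randomness. Let $a_t^*$ be its predictions. If both runs predict $a_t$, their feedback can differ only when the label was overwritten and $a_t$ is the new label or the erased one. Such a round is a hit. By induction, $a_t^*=a_t$ on the event $E_t$ that there is no hit before round $t$.

By \eqref{eq:hits}, $\prob[E_t]\ge\frac12$. Since $x_t$ is independent of $(E_t,x^*)$, the event $E_t\cap\{x_t=x^*\}$ has probability at least $\frac1{2C}$. On this event, $a_t^*\ne y^*$ unless $t$ is a hit. Using \eqref{eq:hits} again,
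\[
  \sum_t\prob[x_t=x^*,\ a_t^*\ne y^*]\ge\frac T{2C}-\frac12\ge\frac{n-1}2 .
\]
In $\calI_{x^*,y^*}$ the hypothesis $h_{x^*,y^*}$ predicts the likeliest label of every example, and on $x^*$ it beats every other label by at least $\frac13$. The regret, averaged over $(x^*,y^*)$, is thus at least $(n-1)/6\ge n/24$.
\end{proof}

\appendix

\section[Remaining proofs for the lower bound]{Remaining proofs for Section~\ref{sec:lower}}

\subsection[Proof of the two-expert bound]{Proof of Lemma~\ref{lem:coin}}\label{sec:coin}

This is Le Cam's two-point method \citep[see][Chapter~2]{tsybakov2009}.

\begin{proof}
Let $\delta=1/\sqrt{2T}$. Consider the two instances in which $x_t=1$ always and $y_t\in\{0,1\}$ has mean $(1\pm\delta)/2$. In each, one of $h_0,h_{1,1}$ predicts the likelier label, and any other prediction costs at least $\delta$ in expectation.

Fix the internal randomness of the algorithm. Then $a_t$ is a function of $w=(y_1,\dots,y_{t-1})$, and for each $w$ it misses the likelier label in at least one instance. Let $P$ and $Q$ be the two laws of $w$. The two regrets in round $t$ add up to at least
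\[
  \delta\sum_w\min\{P(w),Q(w)\}
  \ge\frac\delta2\Bigl(\sum_w\sqrt{P(w)Q(w)}\Bigr)^2
  =\frac\delta2(1-\delta^2)^{t-1}\ge\frac\delta4 .
\]
The first step is Cauchy--Schwarz, with $\sum_w\max\{P(w),Q(w)\}\le2$. Summing over $t$ and averaging over the internal randomness, one of the two instances has regret at least $\delta T/8\ge\sqrt T/12$.
\end{proof}

\subsection{Deterministic labels}\label{sec:deterministic}

\citet{erez2024real} remark that duplicating examples makes the label a function of the example. Here are the details in our setting. Replace $\calX$ by $\calX\times[L]$, and let the hypotheses ignore the second coordinate, which we call the tag. An algorithm for the enlarged class, fed i.i.d.\ uniform tags, is a randomized algorithm for $\calH$. Theorem~\ref{thm:lower} supplies a hard instance for it.

Now label every tagged example $(x,j)$ in advance, independently, using that instance's law of the label given $x$. The resulting stream can be coupled to equal the original one unless a tag repeats, which has probability at most $T^2/(2L)$. So the regret against any fixed hypothesis, averaged over the labelings, changes by at most $T^3/L$. For large $L$, some fixed labeling therefore gives Theorem~\ref{thm:lower} with deterministic labels and with $\frac1{81}$ in place of $\frac1{80}$.

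\end{document}
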